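\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Violation}}
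\newcommand{\Sh}{\mathrm{Shortfall}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\alg}{\texttt{OVSC}}

\title{Near-Minimax Representation Learning for Low-Rank CMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning in low-rank Constrained Markov Decision Processes (CMDPs) with rank $d$, horizon $H$ and $A$ actions, where the feature map at each step is one of at most $N$ candidates. The best previous model-free bound on regret and constraint violation is $\tO(K^{3/4})$ over $K$ rounds. It requires Slater's condition and does not count exploration episodes. We give a model-free algorithm, \alg{} (Optimistic Version Spaces for CMDPs), whose regret and violation are $\tO(H^2\sqrt{dAK(d+\log N)})$. Every episode is counted, errors do not cancel across episodes, and Slater's condition is not needed. Given a safe policy with margin $\gamma$, a variant satisfies the constraints in every episode, at the cost of a factor $H/\gamma$ in the regret. We also prove a lower bound of $\widetilde\Omega(H^2\sqrt{dAK\log N})$ when $N$ exceeds a fixed polynomial in $dAH$, and show that the factor $H/\gamma$ is necessary. If in addition $\log N\ge d$, both upper bounds are minimax optimal in $K$, $H$, $d$, $A$, $\log N$ and $\gamma$, up to logarithmic factors. The results are statistical: the algorithm does not run in polynomial time.
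\end{abstract}

\section{Introduction}

An agent that learns by acting must often respect limits on risk or resources while it learns. Constrained Markov Decision Processes (CMDPs) express such limits as lower bounds on expected cumulative utilities. Regret and violation of order $\sqrt K$ over $K$ episodes are attainable when the state space is small~\cite{efroni} or when the dynamics are linear in known features~\cite{ghosh22,ghosh24}. With rich observations, however, the features themselves must be learned. The low-rank model~\cite{flambe} captures this by giving the learner only a class $\Phi$ that contains the true features.

Two recent papers study online learning in low-rank CMDPs. Liu, Xiong, Tang, Si and Li~\cite{source} give a model-free method with regret and violation $\tO(H^3d^2A^{3/2}K^{3/4}/\gamma)$, where $\gamma$ is the Slater gap. Each of their rounds uses $2H$ further trajectories that are not charged. They leave open whether $\sqrt K$ is attainable and what the optimal dependence on $d$, $H$ and $A$ is. They also note that no matching lower bound is known, even without constraints. Zhou et al.~\cite{zhou} treat a discounted, model-based setting. They obtain $\sqrt K$ for the policies their method returns, but $K^{3/4}$ once exploratory actions are charged, and $K^{7/8}$ if moreover violations may not cancel across episodes.

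\begin{table}[t]
\centering
\caption{Guarantees with unknown features, where $N=\max_h|\Phi_h|$. ``Hard'' violation does not allow cancellation across episodes. The setting of~\cite{zhou} is discounted, so only the dependence on $K$ is shown. The first row specializes the coverability bound of~\cite{xie} to unconstrained low-rank MDPs.}
\label{tab:comparison}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{lccccc}
\toprule
\textbf{Paper} & \textbf{Model-free} & \textbf{Exploration charged} & \textbf{Requires} & \textbf{Regret} & \textbf{Violation}\\
\midrule
Xie et al.~\cite{xie} & yes & yes & no constraints & $\tO(H^2\sqrt{dAK(d+\log N)})$ & N/A\\
Liu et al.~\cite{source} & yes & no & Slater & $\tO(H^3d^2A^{3/2}K^{3/4}/\gamma)$ & same\\
Zhou et al.~\cite{zhou} & no & no & Slater & $\tO(K^{1/2})$ & same\\
Zhou et al.~\cite{zhou} & no & actions only & Slater & $\tO(K^{3/4})$ & same\\
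Zhou et al.~\cite{zhou} & no & actions only & Slater & $\tO(K^{7/8})$ & same, hard\\
\midrule
\textbf{Theorem~\ref{thm:main}} & yes & yes & feasibility & $\tO(H^2\sqrt{dAK(d+\log N)})$ & same, hard\\
\textbf{Theorem~\ref{thm:safe}} & yes & yes & safe policy & $\tO(H^3\sqrt{dAK(d+\log N)}/\gamma)$ & $0$, hard\\
\textbf{Theorem~\ref{thm:lower}(a,b)} & \multicolumn{3}{c}{any learner} & $\widetilde\Omega(H^2\sqrt{dAK\log N})$ & same\\
\textbf{Theorem~\ref{thm:lower}(c)} & \multicolumn{3}{c}{any learner with negligible violation} & $\widetilde\Omega(H^3\sqrt{dAK\log N}/\gamma)$ & N/A\\
\bottomrule
\end{tabular}}
\end{table}

In this work we show that $\sqrt K$ is attainable, and we determine the optimal dependence on the other parameters for large feature classes (Table~\ref{tab:comparison}). The upper bounds build on the coverability analysis of Xie et al.~\cite{xie}, which already gives $\sqrt K$ regret without constraints. To handle constraints, we show that a small class of Markov policies contains one that is nearly optimal and nearly feasible at once, even when no strictly feasible policy exists. The lower bound holds already for unconstrained low-rank MDPs. It hides an independent feature at each of about $H$ stages and lets the learner test only one stage per episode.

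\section{Problem Formulation}\label{sec:formulation}

\subsection{CMDP Preliminaries}

An episodic CMDP has a measurable state space $\cS$, a finite action set $\cA$ of size $A\ge2$, a horizon $H$, kernels $P_h(\cdot\mid s,a)$ and a fixed initial state $s_1$. At step $h$ there is a reward $c_{0,h}$ and there are $m\ge1$ utilities $c_{1,h},\dots,c_{m,h}$, all mapping $\cS\times\cA$ to $[0,1]$. The setting of~\cite{source} is $m=1$. Policies may be randomized and history-dependent unless we call them Markov. For a policy $\pi$, let
\[
V^\pi_j=\E_\pi\Big[\sum_{h=1}^Hc_{j,h}(s_h,a_h)\Big],\qquad j=0,\dots,m.
\]
Given thresholds $b_1,\dots,b_m\in[0,H]$, a policy is \emph{feasible} if $V_j^\pi\ge b_j$ for all $j\in[m]$. We assume that a feasible policy exists and write
\[
b_0=\sup\{V_0^\pi:\ \pi\text{ is feasible}\}
\]
for the optimal value, which the learner does not know. If $\pi^k$ is the policy run in episode $k$, the usual performance measures are
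\[
\Reg(K)=\sum_{k=1}^K\big(b_0-V_0^{\pi^k}\big),\qquad
\Vio(K)=\max_{j\in[m]}\Big(\sum_{k=1}^K\big(b_j-V_j^{\pi^k}\big)\Big)_+ .
\]
Both allow a surplus in one episode to offset a deficit in another. We bound the larger quantity
\[
\Sh(K)=\sum_{k=1}^K\ \max_{0\le j\le m}\big(b_j-V_j^{\pi^k}\big)_+ .
\]

\paragraph{Access model and interaction accounting.}
The learner runs exactly $K\ge2$ episodes from $s_1$, and all of them enter these sums. It sees the states it visits and the rewards and utilities of the actions it takes. It has no other access to the environment.

\subsection{Low-Rank MDP and Representation Learning}

\begin{definition}[Low-rank CMDP~\cite{flambe,source}]\label{def:lowrank}
The CMDP has rank $d$ if for each $h$ there are a map $\phi_h^\star:\cS\times\cA\to\R^d$, a vector $\mu_h^\star$ of $d$ finite signed measures on $\cS$, and vectors $\theta^\star_{j,h}\in\R^d$ such that
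\[
P_h(\cdot\mid s,a)=\langle\phi_h^\star(s,a),\mu_h^\star(\cdot)\rangle,\qquad
c_{j,h}(s,a)=\langle\phi_h^\star(s,a),\theta^\star_{j,h}\rangle .
\]
Here $\|\phi^\star_h(s,a)\|_2\le1$, and $\|\int v\,d\mu_h^\star\|_2\le\sqrt d$ for all measurable $v:\cS\to[0,1]$.
\end{definition}

\begin{assumption}[Realizable feature class]\label{ass:real}
The learner is given a finite class $\Phi=\Phi_1\times\dots\times\Phi_H$ of measurable feature maps into the unit ball of $\R^d$, and $\phi^\star\in\Phi$.
\end{assumption}

No class is given for $\mu^\star$, so the setting is model-free. For a Markov policy $\pi$ and a bounded function $f$ on $\cS\times\cA$, write
\[
f(s,\pi_h)=\sum_a\pi_h(a\mid s)f(s,a),\qquad
(\cT^\pi_{j,h}f)(s,a)=c_{j,h}(s,a)+\E_{s'\sim P_h(\cdot\mid s,a)}f(s',\pi_{h+1}).
\]
Logarithms are natural. The notation $\tO$ and $\widetilde\Omega$ hides logarithms of $K,H,d,A,m$ and $1/\delta$, but never $\log|\Phi|$ or $\log N$.

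\section{Optimistic Learning for Low-Rank CMDPs}\label{sec:algorithm}

\alg{} does not commit to a single feature map. It keeps every value function, built from any candidate features, that is consistent with the data. We first define the finite classes it works with.

\begin{definition}[Value and policy classes]\label{def:classes}
Set $\alpha=4KH\log A$ and $\eta=1/(8\alpha KH^2)$. Let $\cG_h$ be the set of functions $\langle\phi(\cdot,\cdot),w\rangle$, with $\phi\in\Phi_h$ and $w\in\R^d$, that take values in $[0,H-h+1]$. Let $\cF_h$ be a maximal $\eta$-separated subset of $\cG_h$ in the supremum norm, and let $\cF_{H+1}=\{0\}$. Let $\Pi_h$ consist of the decision rules $\pi_h(a\mid s)\propto e^{\alpha f(s,a)}$ with $f\in\cF_h$. Write $\cF=\prod_{h\le H+1}\cF_h$ and $\Pi=\prod_{h\le H}\Pi_h$.
\end{definition}

By maximality, every member of $\cG_h$ is within $\eta$ of $\cF_h$. The functions built from a fixed $\phi$ lie in a ball of radius $H$ in a normed space of dimension at most $d$. The volume bound for separated sets therefore gives
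\begin{equation}\label{eq:size}
|\Pi_h|\le|\cF_h|\le|\Phi_h|\,(3H/\eta)^d .
\end{equation}
Definition~\ref{def:lowrank} and Assumption~\ref{ass:real} give a closure property. If $c$ is a convex combination of $c_{0,h},\dots,c_{m,h}$ and $v:\cS\to[0,H-h]$ is measurable, then
\begin{equation}\label{eq:closure}
c+P_hv\in\cG_h,\qquad\text{where }(P_hv)(s,a)=\E_{s'\sim P_h(\cdot\mid s,a)}v(s').
\end{equation}

\subsection{Algorithm Overview}

Each episode of Algorithm~\ref{alg:main} has three steps. The third differs between the \emph{basic mode} and the \emph{safe mode}. The safe mode is given a policy $\bar\pi$ that meets every constraint with margin $\gamma$.

\begin{algorithm}[t]
\caption{Optimistic Version Spaces for CMDPs (\alg)}\label{alg:main}
\begin{algorithmic}[1]
\Require $\Phi$, thresholds $b_1,\dots,b_m$, $K$, $\delta$; in safe mode also $\bar\pi$ and $\gamma$
\For{$k=1,\dots,K$}
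\State Form the version spaces~\eqref{eq:version} from episodes $1,\dots,k-1$
\State Compute the candidate $\hat\pi^k$ by~\eqref{eq:program}
\State Set $p_k=1$ in basic mode; set $p_k$ by~\eqref{eq:mix} in safe mode
\State Run $\pi^k$: with probability $p_k$ follow $\hat\pi^k$ for the whole episode, and otherwise follow $\bar\pi$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Representation Learning.}
For $\pi\in\Pi$, $0\le j\le m$, $g\in\cF_h$ and $g'\in\cF_{h+1}$, define the loss
\[
\cL^{k,\pi}_{j,h}(g,g')=\sum_{i<k}\Big(g(s_h^i,a_h^i)-c_{j,h}(s_h^i,a_h^i)-g'(s^i_{h+1},\pi_{h+1})\Big)^2 ,
\]
where the last term is zero for $h=H$. With $\iota_h=\log\big(2H(m+1)|\cF_h||\cF_{h+1}|^2/\delta\big)$, the version space of policy $\pi$ and objective $j$ is
\begin{equation}\label{eq:version}
\cC^k_j(\pi)=\Big\{f\in\cF:\ \cL^{k,\pi}_{j,h}(f_h,f_{h+1})\le\min_{g\in\cF_h}\cL^{k,\pi}_{j,h}(g,f_{h+1})+18H^2\iota_h\ \text{ for all }h\in[H]\Big\}.
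\end{equation}
This is the test of GOLF~\cite{golf}, applied to each policy separately as in~\cite{pess}. Let $\overline V^k_j(\pi)$ and $\underline V^k_j(\pi)$ be the largest and smallest values of $f_1(s_1,\pi_1)$ over $f\in\cC_j^k(\pi)$.

\paragraph{Policy Update.}
Among the policies whose version spaces are all nonempty, choose
\begin{equation}\label{eq:program}
\hat\pi^k\in\operatorname*{arg\,max}_{\pi\in\Pi}\ \overline V_0^k(\pi)
\quad\text{subject to}\quad \overline V_j^k(\pi)\ge b_j-1/K\ \text{ for all } j\in[m].
\end{equation}
Ties are broken by a fixed order. If the program has no solution, the learner runs an arbitrary fixed policy. This does not happen on the good event of our analysis.

\paragraph{Safe Mixing.}
In safe mode, the candidate is run with a probability determined by its worst plausible deficit:
\begin{equation}\label{eq:mix}
W_k=\max_{j\in[m]}\big(b_j+1/K-\underline V_j^k(\hat\pi^k)\big)_+,\qquad p_k=\frac{\gamma}{\gamma+W_k}.
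\end{equation}

\paragraph{Computation.}
Given the nets, \eqref{eq:program} is a path problem in a layered graph. For fixed $m$ its size is polynomial in $\max_h|\Phi_h|$ but exponential in $d$ (Appendix~\ref{app:computation}).

\section{Main Results}\label{sec:results}

Throughout, $\delta\in(0,1)$ and
\[
B_K=15H^2\sqrt{dAK\Lambda\log K},\qquad
\Lambda=\frac{3\log|\Phi|}{H}+3d\log\big(96K^2H^4\log A\big)+\log\frac{2H(m+1)}{\delta}.
\]
If $|\Phi_h|\le N$ for all $h$, then $B_K=\tO\big(H^2\sqrt{dAK(d+\log N)}\big)$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:real}, \alg{} in basic mode runs only Markov policies, and with probability at least $1-\delta$,
\[
\max\{\Reg(K),\Vio(K)\}\le\Sh(K)\le B_K .
\]
\end{theorem}

Since also $\Sh(K)\le HK$, the geometric mean of the two bounds gives $\tO(H^{3/2}(dA\Lambda)^{1/4}K^{3/4})$. A Slater gap is at most $H$. Hence, up to logarithmic factors, Theorem~\ref{thm:main} implies the bound of~\cite[Theorem~1]{source} for all parameter values, including its $\log^{1/4}|\Phi|$ dependence.

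A strictly feasible policy lets us remove the violation altogether.

\begin{assumption}[Slater's Condition]\label{ass:slater}
Some policy $\bar\pi$ and some $\gamma>0$ satisfy $V_j^{\bar\pi}\ge b_j+\gamma$ for all $j\in[m]$.
\end{assumption}

\begin{corollary}\label{cor:tight}
Suppose Assumptions~\ref{ass:real} and~\ref{ass:slater} hold, with $\bar\pi$ and $\gamma$ unknown, and $B_K\le\gamma K$. Run the basic mode with thresholds $b_j+B_K/K$. With probability at least $1-\delta$, $\Vio(K)=0$ and $\Reg(K)\le 2HB_K/\gamma$.
\end{corollary}

\begin{theorem}\label{thm:safe}
Suppose Assumptions~\ref{ass:real} and~\ref{ass:slater} hold, with $\bar\pi$ and $\gamma$ known. With probability at least $1-\delta$, every policy $\pi^1,\dots,\pi^K$ run by \alg{} in safe mode is feasible, and
\[
\Reg(K)\le\Sh(K)\le 3HB_K/\gamma .
\]
\end{theorem}

The next theorem gives the corresponding lower bounds.

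\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge4$, $A\ge2$, $\ell=\lceil\log d/\log A\rceil$, $H\ge8\ell$, $N\ge(dAH)^{40}$, $K\ge 2$ and $\gamma\in(0,H/8]$. Put
\[
\underline B_K=\frac{H^2}{\ell}\sqrt{dAK\log N}.
\]
For each item below there are a class $\Phi$ with $\max_h|\Phi_h|\le N$ and a finite family of feasible rank-$d$ CMDPs, with $m=1$ and satisfying Assumption~\ref{ass:real}, such that every learner obeys the stated bound on some member of the family. The rewards and utilities may be revealed in advance.
\begin{enumerate}
\item[(a)] $\E\,\Reg(K)\ge c\min\{HK,\underline B_K\}$, although every policy is feasible.
\item[(b)] $\E\,\Vio(K)\ge c\min\{HK,\underline B_K\}$.
\item[(c)] $\E\,\Vio(K)+\frac{3\gamma}{H}\,\E\,\Reg(K)\ge c\min\{\gamma K,\underline B_K\}$, although Assumption~\ref{ass:slater} holds with known $\bar\pi$ and $\gamma$.
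\end{enumerate}
\end{theorem}

Here $\ell=1$ if $A\ge d$, and $\ell=O(\log d)$ always. We have not optimized the exponent $40$. In the range of Theorem~\ref{thm:lower}, $B_K/\underline B_K=\tO(\sqrt{1+d/\log N})$. So for $\log N\ge d$, the minimax value of the larger of regret and violation is
\[
\min\big\{HK,\ H^2\sqrt{dAK\log N}\big\}
\]
up to logarithmic factors. By~(c), a learner whose expected violation is at most half of the right-hand side has regret $\Omega(\min\{HK,H\underline B_K/\gamma\})$. This matches Corollary~\ref{cor:tight} and Theorem~\ref{thm:safe}. For comparison, the unconstrained minimax regret with known features is of order $dH^{3/2}\sqrt K$ for large $K$~\cite{he}.

\begin{remark}[Known nonlinear payoffs]
The upper bounds use the boundedness of the features but not the particular norm bounds in Definition~\ref{def:lowrank}. Suppose the rewards and utilities are known but not linear in $\phi^\star$. Appending them as coordinates to every candidate feature map gives the same upper bounds with $d+m+1$ in place of $d$.
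\end{remark}

\subsection{Proof Sketch}

Complete proofs are in Appendices~\ref{app:comparator}--\ref{app:aux}.

\paragraph{Step 1: A comparator in a small class.}
An optimal feasible policy may have to randomize, so greedy policies do not suffice. We minimize an entropy-regularized dual function over the simplex, giving the reward a multiplier like any constraint. The simplex is compact, so no Slater gap is needed to bound the multipliers.

\begin{lemma}[Softmax comparator]\label{lem:comparator}
Some $\pi^\circ\in\Pi$ satisfies $V_j^{\pi^\circ}\ge b_j-\frac1{2K}$ for all $j=0,\dots,m$.
\end{lemma}

\paragraph{Step 2: Optimism for all objectives.}
The version spaces are valid for all policies and objectives simultaneously.

\begin{lemma}[Version spaces]\label{lem:version}
In either mode there is an event $\cE$ of probability at least $1-\delta$ on which the following hold for all $k\in[K]$, $\pi\in\Pi$ and $0\le j\le m$.
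\begin{enumerate}
\item[(i)] Some $f\in\cC^k_j(\pi)$ satisfies $|f_1(s_1,\pi_1)-V_j^\pi|\le\frac1{2K}$.
\item[(ii)] For all $f\in\cC_j^k(\pi)$ and $h\in[H]$,
$\ \sum_{i<k}\E_{\pi^i}\big[(f_h-\cT^\pi_{j,h}f_{h+1})(s_h,a_h)^2\big]\le72H^2\iota_h$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3: Bounding the estimation error.}
Define the error of the candidate by
\[
\err_k=\frac1K+\max_{0\le j\le m}\ \max_{f\in\cC_j^k(\hat\pi^k)}\big|f_1(s_1,\hat\pi_1^k)-V_j^{\hat\pi^k}\big|.
\]
At each step, the occupancy measures of the candidates are dominated by one measure of mass at most $dA$. The potential argument of~\cite{xie} then turns Lemma~\ref{lem:version}(ii) into a cumulative bound, with no forced exploration.

\begin{lemma}[Estimation error]\label{lem:estimation}
On $\cE$, in either mode, $\sum_{k=1}^Kp_k\,\err_k\le B_K$.
\end{lemma}

By Steps~1 and~2, the candidate misses each of $b_0,\dots,b_m$ by at most $\err_k$. This gives Theorem~\ref{thm:main}. In safe mode we also have $1-p_k\le 2p_k\err_k/\gamma$, which gives Theorem~\ref{thm:safe}.

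\paragraph{Step 4: The lower bound.}
The hard instance has $n\approx H/\ell$ stages. At each stage the learner enters one of about $d$ rooms, sees a random context, and either passes or gambles. A gamble settles the outcome of the episode. One hidden room has one hidden expert, which marks each gamble as favorable with probability about $1/(nA)$. A favorable gamble has an advantage of order $\varepsilon$. The advantages are centered, so that the right room cannot be recognized much sooner than the right expert. Learning one stage then takes about $d\cdot nA\cdot\varepsilon^{-2}\log N$ gambles, and there are $n$ stages. Setting the total equal to $K$ gives a regret of order $H\varepsilon K\approx Hn\sqrt{dAK\log N}$.

\section{Limitations}
(i) \alg{} takes time exponential in $d$. We do not show that the same rates are attainable with regression or minimax oracles, and we report no experiments. (ii) The bounds match only when $\log N\ge d$ and $N\ge(dAH)^{40}$. The minimax rate for smaller classes is not determined. (iii) The policies of the safe mode are mixtures of two policies, and their feasibility is in expectation over the mixing coin as well as the trajectory. (iv) As in~\cite{source}, the action set is finite and realizability is exact.

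\section{Conclusion}
Low-rank CMDPs with unknown features admit $\tO(\sqrt K)$ regret and hard violation, with every episode charged and without Slater's condition. For large feature classes the minimax rate is $H^2\sqrt{dAK\log N}$ up to logarithmic factors, the same as without constraints. Requiring zero violation multiplies the regret by $H/\gamma$. Whether these rates can be attained efficiently remains open.

\begin{thebibliography}{99}\small
\bibitem{agarwal12} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. \emph{AISTATS}, 2012.
\bibitem{flambe} A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.
\bibitem{amortila} P. Amortila, D. J. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
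\bibitem{spanner} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{chase} Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
\bibitem{chenjiang} J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem{cheng} Y. Cheng, R. Huang, J. Yang, and Y. Liang. Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. arXiv:2303.10859, 2023.
\bibitem{dong} K. Dong, J. Peng, Y. Wang, and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. \emph{COLT}, 2020.
\bibitem{efroni} Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
\bibitem{ghosh22} A. Ghosh, X. Zhou, and N. Shroff. Provably efficient model-free constrained RL with linear function approximation. \emph{NeurIPS}, 2022.
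\bibitem{ghosh24} A. Ghosh, X. Zhou, and N. Shroff. Towards achieving sub-linear regret and hard constraint violation in model-free RL. \emph{AISTATS}, 2024.
\bibitem{he} J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.
\bibitem{huang} R. Huang, J. Yang, and Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. arXiv:2206.14057, 2022.
\bibitem{golf} C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem{kitamura} T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv:2502.10138, 2025.
\bibitem{li} Z. Li, B. Liu, Z. Yang, Z. Wang, and M. Wang. Double duality: Variational primal-dual policy optimization for constrained reinforcement learning. arXiv:2402.10810, 2024.
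\bibitem{source} K. Liu, G. Xiong, S. Tang, W. Si, and J. Li. Provably efficient representation learning for low-rank CMDPs. arXiv:2611.07295, 2026.
\bibitem{liu21} T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, and C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. \emph{NeurIPS}, 2021.
\bibitem{vox} Z. Mhammedi, A. Block, D. J. Foster, and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. \emph{NeurIPS}, 2023.
\bibitem{modi} A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, and A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. \emph{JMLR}, 2024.
\bibitem{muller} A. M\"uller, P. Alatur, V. Cevher, G. Ramponi, and N. He. Truly no-regret learning in constrained MDPs. arXiv:2402.15776, 2024.
\bibitem{pacchiano} A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang. Stochastic bandits with linear constraints. \emph{AISTATS}, 2021.
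\bibitem{stradi} F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. \emph{ICML}, 2025.
\bibitem{uehara} M. Uehara, X. Zhang, and W. Sun. Representation learning for online and offline RL in low-rank MDPs. arXiv:2110.04652, 2021.
\bibitem{wang} K. Wang, D. Liang, N. Kallus, and W. Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323, 2024.
\bibitem{pess} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{xie} T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023. arXiv:2210.04157.
\bibitem{zhao} C. Zhao, R. Yang, B. Wang, X. Zhang, and S. Li. Learning adversarial low-rank Markov decision processes with unknown transition and full-information feedback. \emph{NeurIPS}, 2023.
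\bibitem{zhou} C. Zhou, C. Zhang, W. Bai, H. Zhao, and H. Qian. Primal-dual representation learning for low-rank constrained MDPs. arXiv:2610.30756, 2026.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\LARGE\textbf{Supplementary Materials}}\end{center}

\section{Algorithm Details}\label{app:computation}

The step-$h$ test in~\eqref{eq:version} involves only $f_h$, $f_{h+1}$ and $\pi_{h+1}$. Form a layered graph with node set $\Pi_h\times\cF_h^{m+1}$ at level $h\le H$ and a single node at level $H+1$. Join nodes at levels $h+1$ and $h$ when all $m+1$ step-$h$ tests pass. A path through all levels is then a policy together with one member of each of its version spaces. The objective and constraints of~\eqref{eq:program} depend only on the node at level~$1$, so one reachability pass solves the program. Each $\underline V_j^k(\hat\pi^k)$ is computed in the same way. The graph has at most $H\max_h|\cF_h|^{2m+4}$ edges.

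\section{Related Work}

\paragraph{Representation Learning in Low-Rank MDPs.}
Sample complexity bounds are known for model-based~\cite{flambe,uehara} and model-free~\cite{modi,vox} methods that explore with random actions. Without constraints, $\sqrt K$ regret follows from the elimination algorithm of Dong et al.~\cite{dong}. It also follows from the analysis of GOLF by Xie et al.~\cite{xie}, because low-rank MDPs have coverability at most $dA$; see~\cite{chenjiang,amortila,wang}. Our Lemmas~\ref{lem:version} and~\ref{lem:estimation} adapt that analysis to the per-policy version spaces of~\cite{pess}. Lemmas~\ref{lem:cover} and~\ref{lem:potential} are known, and we prove them for completeness.

\paragraph{Constrained MDPs.}
Program~\eqref{eq:program} is a model-free counterpart of the optimistic program that Efroni et al.~\cite{efroni} use for tabular CMDPs. Softmax policies~\cite{ghosh22,ghosh24,kitamura} and entropy regularization~\cite{muller} have been used under Slater's condition in linear and tabular CMDPs. Mixing with a safe policy according to a pessimistic estimate appears in~\cite{stradi}, and tightening the thresholds appears in~\cite{liu21,ghosh22}. For unknown features, the closest works are~\cite{source,zhou}. Huang et al.~\cite{huang} study safe reward-free exploration. Li et al.~\cite{li} obtain $\sqrt K$-type bounds for constrained convex objectives, measured on the averaged policy. Like~\cite{zhou}, these two works need a realizable class for $\mu^\star$ as well as for $\phi^\star$.

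\paragraph{Lower Bounds.}
Earlier lower bounds for low-rank MDPs exhibit the product $dA$~\cite{cheng,zhao}, and those for contextual bandits exhibit $A\log N$ up to a logarithm~\cite{agarwal12}. We know of none that exhibits $dA\log N$ or the horizon dependence of Theorem~\ref{thm:lower}. Each stage of our instance hides one expert in one of many groups, as Chase, Ito and Mehalel~\cite{chase} do for bandits with expert advice. We add rare marks and many stages that compete for a single gamble, and we analyze the instance by a stopped second-moment argument. A regret cost of order $1/\gamma$ for safety is known in constrained bandits~\cite{pacchiano}.

\section{Proof of the Comparator Lemma}\label{app:comparator}

\begin{proof}[Proof of Lemma~\ref{lem:comparator}]
\textbf{Step 1: Soft values.}
For $\lambda\in\R^{m+1}$, put $U^\lambda_{H+1}=0$ and
\[
Q_h^\lambda=\sum_{j=0}^m\lambda_jc_{j,h}+P_hU_{h+1}^\lambda,\qquad
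U_h^\lambda(s)=\frac1\alpha\log\Big(\frac1A\sum_ae^{\alpha Q_h^\lambda(s,a)}\Big),\qquad
\pi_h^\lambda(a\mid s)\propto e^{\alpha Q_h^\lambda(s,a)}.
\]
Differentiating in $\lambda_j$ gives $\partial_jQ_h^\lambda=c_{j,h}+P_h\partial_jU_{h+1}^\lambda$ and $\partial_jU_h^\lambda(s)=\partial_jQ_h^\lambda(s,\pi_h^\lambda)$. By backward induction these derivatives lie in $[0,H]$ and are continuous in $\lambda$, with dominated convergence justifying the exchange with $P_h$. The two identities are the Bellman equations of $\pi^\lambda$ for objective $j$. Hence
\[
\Gamma(\lambda)=U_1^\lambda(s_1)-\sum_{j=0}^m\lambda_jb_j
\]
is continuously differentiable, and $\partial_j\Gamma(\lambda)=V_j^{\pi^\lambda}-b_j$.

\textbf{Step 2: Two inequalities.}
Let $\lambda$ lie in the probability simplex. We have $U_h^\lambda(s)\ge\max_aQ_h^\lambda(s,a)-\alpha^{-1}\log A$. Applying this along the trajectory of any policy $\pi$ gives $U_1^\lambda(s_1)\ge\sum_j\lambda_jV_j^\pi-H\alpha^{-1}\log A$. Taking feasible policies whose reward tends to $b_0$, we get
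\[
\Gamma(\lambda)\ge-\frac{H\log A}{\alpha}=-\frac1{4K}.
\]
We also have $U_h^\lambda(s)=Q_h^\lambda(s,\pi_h^\lambda)-\alpha^{-1}\mathrm{KL}(\pi_h^\lambda(\cdot\mid s)\,\|\,\mathrm{Unif}(\cA))\le Q_h^\lambda(s,\pi_h^\lambda)$. Therefore $U_1^\lambda(s_1)\le\sum_j\lambda_jV_j^{\pi^\lambda}$, that is, $\Gamma(\lambda)\le\langle\lambda,\nabla\Gamma(\lambda)\rangle$.

\textbf{Step 3: The minimizer.}
Let $\lambda$ minimize $\Gamma$ over the simplex. The derivative of $\Gamma$ at $\lambda$ toward each vertex is nonnegative. So for all $j=0,\dots,m$,
\[
V_j^{\pi^\lambda}-b_j=\partial_j\Gamma(\lambda)\ge\langle\lambda,\nabla\Gamma(\lambda)\rangle\ge\Gamma(\lambda)\ge-\frac1{4K}.
\]

\textbf{Step 4: Rounding.}
The value $U_h^\lambda(s)$ lies between the minimum and the maximum of $Q_h^\lambda(s,\cdot)$. By~\eqref{eq:closure} and backward induction, $Q_h^\lambda\in\cG_h$. Choose $f_h\in\cF_h$ within $\eta$ of $Q_h^\lambda$, and let $\pi_h^\circ\propto e^{\alpha f_h}$. Then $\pi_h^\circ\ge e^{-2\alpha\eta}\pi_h^\lambda$ pointwise, so at every state the two action distributions are within $2\alpha\eta$ in total variation. The laws of the trajectories are then within $2\alpha\eta H$. Total payoffs lie in $[0,H]$, so $|V_j^{\pi^\circ}-V_j^{\pi^\lambda}|\le2\alpha\eta H^2=1/(4K)$.
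\end{proof}

\section{Bounding the Estimation Error}

\begin{proof}[Proof of Lemma~\ref{lem:version}]
\textbf{Step 1: Concentration.}
Fix $h$, $j$, $g'\in\cF_{h+1}$ and, if $h<H$, a rule $\pi_{h+1}\in\Pi_{h+1}$. Write
\[
x_i=(s_h^i,a_h^i),\qquad y_i=c_{j,h}(x_i)+g'(s^i_{h+1},\pi_{h+1})\in[0,H],\qquad t=\cT^\pi_{j,h}g'.
\]
Then $t(x_i)$ is the mean of $y_i$ given the history up to $x_i$, and $t\in\cG_h$ by~\eqref{eq:closure}. For $g\in\cF_h$, let
\[
X_i(g)=(g(x_i)-y_i)^2-(t(x_i)-y_i)^2,\qquad v_i(g)=\E_{\pi^i}\big[(g-t)(s_h,a_h)^2\big].
\]
We have $|X_i|\le H^2$. Given the first $i-1$ episodes, $X_i$ has mean $v_i$ and second moment at most $4H^2v_i$. Take $u=\pm1/(8H^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{uX_i}$ is at most $\exp(uv_i+|u|v_i/2)$. Hence $\exp\sum_{i\le k}(uX_i-uv_i-|u|v_i/2)$ is a nonnegative supermartingale in $k$ that starts at~$1$. By Ville's inequality, it ever exceeds $e^{\iota_h}$ with probability at most $e^{-\iota_h}$.

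For each $h$ there are at most $2(m+1)|\cF_h||\cF_{h+1}|^2$ choices of $(u,j,g,g',\pi_{h+1})$. A union bound gives an event $\cE$ of probability at least $1-\delta$ on which, for all these choices and all $h$ and $k$,
\begin{equation}\label{eq:conc}
\frac12\sum_{i<k}v_i(g)-8H^2\iota_h\ \le\ \sum_{i<k}X_i(g)\ \le\ \frac32\sum_{i<k}v_i(g)+8H^2\iota_h .
\end{equation}
Let $[t]\in\cF_h$ be a point within $\eta$ of $t$. Since $K\eta^2\le1\le H^2\iota_h$, it follows that
\begin{equation}\label{eq:net}
\sum_{i<k}X_i([t])\le10H^2\iota_h .
\end{equation}
Note also that $\cL^{k,\pi}_{j,h}(g,g')-\sum_{i<k}X_i(g)$ does not depend on $g$.

\textbf{Step 2: Part (i).}
Define $f_{H+1}=0$ and $f_h=[\cT^\pi_{j,h}f_{h+1}]$. By~\eqref{eq:net} and the left inequality in~\eqref{eq:conc}, the loss of $f_h$ exceeds that of any $g\in\cF_h$ by at most $18H^2\iota_h$. So $f\in\cC_j^k(\pi)$. For any $f\in\cF$ and any Markov policy $\pi$, telescoping gives
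\begin{equation}\label{eq:telescope}
f_1(s_1,\pi_1)-V_j^\pi=\sum_{h=1}^H\E_\pi\big[(f_h-\cT^\pi_{j,h}f_{h+1})(s_h,a_h)\big].
\end{equation}
For our choice of $f$, the right side is at most $H\eta\le1/(2K)$ in absolute value.

\textbf{Step 3: Part (ii).}
Let $f\in\cC^k_j(\pi)$ and take $g'=f_{h+1}$. Comparing $f_h$ with $[t]$ in~\eqref{eq:version} and using~\eqref{eq:net} gives $\sum_{i<k}X_i(f_h)\le28H^2\iota_h$. The left inequality in~\eqref{eq:conc} then gives $\sum_{i<k}v_i(f_h)\le72H^2\iota_h$.
\end{proof}

On $\cE$ all version spaces are nonempty. Lemmas~\ref{lem:comparator} and~\ref{lem:version}(i) give $\overline V_j^k(\pi^\circ)\ge b_j-1/K$ for $j=0,\dots,m$. Thus $\pi^\circ$ satisfies the constraints of~\eqref{eq:program}, the candidate $\hat\pi^k$ exists, and
\begin{equation}\label{eq:optimism}
\overline V_j^k(\hat\pi^k)\ge b_j-1/K\qquad\text{for all }k\in[K]\text{ and }j=0,\dots,m .
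\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:estimation}]
Note that $\Lambda\log K\ge1$. If $K<dA$, then $\sum_k\err_k\le1+HK\le B_K$. So assume $K\ge dA$, and fix an outcome in $\cE$. Let $(j_k,f^k)$ attain the maximum in $\err_k$, and put
\[
\psi_{k,h}=\big|f_h^k-\cT^{\hat\pi^k}_{j_k,h}f_{h+1}^k\big|\in[0,H].
\]
By~\eqref{eq:telescope}, $\err_k\le1/K+\sum_h\E_{\hat\pi^k}\psi_{k,h}(s_h,a_h)$.

Fix $h$, and let $\nu_k$ be the law of $(s_h,a_h)$ under $\hat\pi^k$. Lemma~\ref{lem:cover} gives a measure $\omega$ of mass at most $dA$ with $\nu_k\le\omega$ for all $k$. Let $q_k\in[0,1]$ be the density of $p_k\nu_k$ with respect to $\omega$. The law of $(s_h,a_h)$ under $\pi^i$ dominates $p_i\nu_i$, so Lemma~\ref{lem:version}(ii) gives $\sum_{i<k}\int q_i\psi_{k,h}^2\,d\omega\le72H^2\iota_h$. By Lemma~\ref{lem:potential},
\[
\sum_{k=1}^Kp_k\,\E_{\hat\pi^k}\psi_{k,h}(s_h,a_h)\le2dAH+12H\sqrt{dAK\iota_h\log K}.
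\]
Since $3H/\eta=96K^2H^4\log A$, the bound~\eqref{eq:size} gives $\sum_h\iota_h\le H\Lambda$. Hence $\sum_h\sqrt{\iota_h}\le H\sqrt\Lambda$. Summing over $h$ and using $dA\le\sqrt{dAK}$,
\[
\sum_{k=1}^Kp_k\,\err_k\le1+2dAH^2+12H^2\sqrt{dAK\Lambda\log K}\le B_K.\qedhere
\]
\end{proof}

\section{Bounding the Regret and Violation}

We work on $\cE$. By~\eqref{eq:optimism} and the definition of $\err_k$,
\begin{equation}\label{eq:candidate}
b_j-V_j^{\hat\pi^k}\le\err_k\qquad\text{for all }k\in[K]\text{ and }j=0,\dots,m.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $p_k=1$ and $\pi^k=\hat\pi^k\in\Pi$. So $\Sh(K)\le\sum_k\err_k\le B_K$ by~\eqref{eq:candidate} and Lemma~\ref{lem:estimation}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Let $\zeta=B_K/K\le\gamma$. Given a feasible policy $\pi$, follow $\bar\pi$ with probability $\zeta/\gamma$ and $\pi$ otherwise. This mixture meets the thresholds $b_j+\zeta$ and loses at most $H\zeta/\gamma$ in reward. So the tightened problem is feasible, with optimal value at least $b_0-H\zeta/\gamma$. Apply Theorem~\ref{thm:main} to it. We get $\sum_k(b_j+\zeta-V_j^{\pi^k})\le B_K=K\zeta$ for $j\in[m]$, so $\Vio(K)=0$. We also get $\Reg(K)\le B_K+KH\zeta/\gamma\le2HB_K/\gamma$, because $\gamma\le H$.
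\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
For $j\in[m]$, Lemma~\ref{lem:version}(i) gives $V_j^{\hat\pi^k}\ge\underline V_j^k(\hat\pi^k)-1/K\ge b_j-W_k$. By~\eqref{eq:mix}, $(1-p_k)\gamma=p_kW_k$. Hence
\[
V_j^{\pi^k}\ge p_k(b_j-W_k)+(1-p_k)(b_j+\gamma)=b_j,
\]
and $\pi^k$ is feasible. By~\eqref{eq:optimism},
\[
W_k\le\frac2K+\max_{j\in[m]}\big(\overline V_j^k(\hat\pi^k)-\underline V_j^k(\hat\pi^k)\big)\le2\,\err_k .
\]
Together with~\eqref{eq:candidate}, this gives
\[
b_0-V_0^{\pi^k}\le p_k\err_k+(1-p_k)H=p_k\err_k+\frac H\gamma\,p_kW_k\le\frac{3H}\gamma\,p_k\err_k .
\]
Summing over $k$ and applying Lemma~\ref{lem:estimation} completes the proof.
\end{proof}

\section{Proof of the Lower Bound}

\subsection{The Hard Instances}

For parts (a) and (b) of Theorem~\ref{thm:lower}, take $\gamma=H/8$ in what follows. Set
\[
D=d-3,\quad M=\Big\lfloor\frac ND\Big\rfloor,\quad n=\Big\lfloor\frac H{8\ell}\Big\rfloor,\quad
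\rho=\frac1{2n(A-1)},\quad
\varepsilon=\min\Big\{\frac\gamma H,\ \sqrt{\frac{nD\log M}{1200\,\rho K}}\Big\}.
\]
Let $H'=H-2-n(\ell+1)$. Then $H'\ge H/2$, $n\ge H/(16\ell)$, $\rho\le1/2$ and $\varepsilon\le1/8$. Since $dAH\ge64$,
\begin{equation}\label{eq:M}
M\ge\frac N{dAH}\ge N^{39/40}\ge(dAH)^{39},\qquad\log M\ge162 .
\end{equation}

\paragraph{States.}
There are $d$ \emph{labels}: the \emph{rooms} $z\in\mathbb Z_D$, and three absorbing states $\mathsf{win}$, $\mathsf{lose}$ and $\mathsf{safe}$. A state with label $z\in\mathbb Z_D$ is a pair $(z,x)$, with \emph{context} $x\in\{0,1\}^{[M]\times[A-1]}$. Each transition first draws the next label. If that label is a room, it then draws a fresh context with independent Bernoulli$(\rho)$ entries. The initial state is a fixed state in room~$0$. The actions are $0,\dots,A-1$.

\paragraph{Transitions.}
An instance is indexed by $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, where $\theta_u=(z_u,i_u)\in\mathbb Z_D\times[M]$. From a state $(z,x)$, the next label is determined as follows.
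\begin{itemize}
\item At step $1$, action $0$ leads to $\mathsf{safe}$. All other actions lead to room $0$.
\item Then come $n$ \emph{stages} of $\ell+1$ steps each. In the first $\ell$ steps of a stage, action $a$ leads to room $Az+a\bmod D$. Since $A^\ell\ge D$, these steps can lead from any room to any other.
\item In the last step of stage $u$, action $0$ stays in room $z$. An action $a\ge1$ is a \emph{gamble}. It leads to $\mathsf{win}$ with probability
\[
\tfrac12\big(1+\varepsilon\,\one\{z=z_u\}\,(x_{i_u,a}-\rho)\big),
\]
and to $\mathsf{lose}$ otherwise.
\item In the step after stage $n$, every action leads to $\mathsf{win}$ or $\mathsf{lose}$ with equal probability.
\item In the remaining $H'$ \emph{payoff steps}, the label does not change.
\end{itemize}
Rewards and utilities are zero outside the payoff steps. In those steps they are functions of the label that do not depend on $\boldsymbol\theta$. Each episode contains at most one gamble.

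\paragraph{Features.}
Let $\phi_h^\star(s,a)\in\R^d$ be the distribution of the next label, and let $\mu_h^\star$ list the law of the state given each label. In a payoff step, $\phi_h^\star(s,a)$ is the indicator vector of the current label, so the payoffs are linear in it. The norm bounds of Definition~\ref{def:lowrank} hold because $\phi^\star_h$ is a probability vector and each coordinate of $\mu_h^\star$ is a probability measure. At the last step of stage $u$, let $\Phi_h$ contain the maps given by the $DM\le N$ values of $\theta_u$. At all other steps $\Phi_h$ is a singleton. Every instance satisfies Assumption~\ref{ass:real}.

\paragraph{Values.}
Let $\xi_u=x_{i_u,a}-\rho$ if the agent takes gamble $a$ at stage $u$ in a state $(z_u,x)$, and let $\xi_u=0$ otherwise. A policy that enters $\mathsf{safe}$ with probability $q$ has
\begin{equation}\label{eq:win}
\Prob(\mathsf{win})=\frac{1-q}2+\frac\varepsilon2\sum_{u=1}^n\E\,\xi_u .
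\end{equation}
The \emph{reference policy} avoids $\mathsf{safe}$, goes to room $z_u$ in each stage $u$, and gambles as soon as some action has $x_{i_u,a}=1$, using that action. For this policy,
\begin{equation}\label{eq:kappa}
\sum_u\E\,\xi_u=\kappa:=(1-\rho)\big(1-(1-\rho)^{n(A-1)}\big)\ge\tfrac12\big(1-e^{-1/2}\big)\ge\tfrac16 .
\end{equation}

\subsection{Bounding the Learner's Advantage}

\begin{lemma}\label{lem:advantage}
Draw $\boldsymbol\theta$ uniformly, and let $\xi_{k,u}$ be the value of $\xi_u$ in episode $k$. Every learner satisfies $\E\sum_{k=1}^K\sum_{u=1}^n\xi_{k,u}\le K/12$.
\end{lemma}

\begin{proof}
Put $R=\sqrt M$, $\tau=M^{-1/4}$ and $G=24K/n$. We may assume that the context for the last step of every stage is drawn in every episode, whether or not the learner is in a room at that time. Let $\cH_k$ be generated by everything drawn in the first $k$ episodes, including the learner's own randomness.

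\textbf{Step 1: A null model for one stage.}
In Steps 1--4, fix a stage $u$ and the parameters of all other stages. For $\theta=(z,i)$, let $\Prob_\theta$ be the law of the interaction when $\theta_u=\theta$. Let $\Prob_0$ be the law when all gambles at stage $u$ are fair. Write $\operatorname{avg}_\theta$ for the uniform average over $\mathbb Z_D\times[M]$.

In episode $k$, let $x^k$ be the context for the last step of stage $u$. Let $J_{k,z}$ indicate a gamble at this stage in room $z$. If there is a gamble at this stage, let $a_k$ be the action, and let $y_k=1$ for a win and $y_k=-1$ for a loss. Otherwise set $a_k=1$ and $y_k=0$. Define
\[
\xi_k^\theta=J_{k,z}\,(x^k_{i,a_k}-\rho),\qquad L_k^\theta=\prod_{t\le k}\big(1+\varepsilon\,\xi_t^\theta y_t\big),\qquad L_0^\theta=1 .
\]
Then $L_k^\theta>0$ is the density of $\Prob_\theta$ with respect to $\Prob_0$ on $\cH_k$. If a bounded variable $Y$ is determined before the outcome $y_k$ is drawn, then
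\begin{equation}\label{eq:change}
\E_\theta Y=\E_0\big[L^\theta_{k-1}Y\big].
\end{equation}
We use two indicators, both $\cH_{k-1}$-measurable and nonincreasing in $k$:
\begin{align*}
I_k^\theta&=\one\{L_t^\theta\le R\text{ for all }t<k\},\\
O_k&=\one\{\text{fewer than $G$ gambles were taken at stage $u$ before episode }k\}.
\end{align*}

\textbf{Step 2: Little advantage while the likelihood ratio is small.}
For each room $z$, let
\[
Z_{k,z}=\frac1M\sum_{i=1}^MI_k^{(z,i)}L_{k-1}^{(z,i)}\,\xi_k^{(z,i)} .
\]
Whatever the learner does after seeing $x^k$,
\[
Z_{k,z}^2\le\sum_{a=1}^{A-1}\Big(\frac1M\sum_{i=1}^MI_k^{(z,i)}L_{k-1}^{(z,i)}(x^k_{i,a}-\rho)\Big)^2 .
\]
The variables $x^k_{i,a}-\rho$ are centered, mutually independent, and independent of $\cH_{k-1}$. Moreover $I_k^\theta L_{k-1}^\theta\le R$ and $\E_0L_{k-1}^\theta=1$. Hence
\begin{equation}\label{eq:Z}
\E_0Z_{k,z}^2\le\frac{(A-1)\rho}{M^2}\sum_{i=1}^M\E_0\Big[I_k^{(z,i)}\big(L_{k-1}^{(z,i)}\big)^2\Big]\le\frac RM=\tau^2 .
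\end{equation}
By~\eqref{eq:change}, it follows that
\begin{equation}\label{eq:before}
\operatorname{avg}_\theta\E_\theta\big[I_k^\theta\xi_k^\theta\big]=\frac1D\sum_z\E_0Z_{k,z}\le\tau .
\end{equation}

\textbf{Step 3: The room stays hidden.}
Stop each process $L^{(z,i)}$ when it first exceeds $R$. Let $S_{k,z}$ be the average over $i$ of the stopped processes at time $k$. Then $S_{k,z}=1+\varepsilon\sum_{t\le k}Z_{t,z}y_t$. Under $\Prob_0$ the summands are martingale differences, so~\eqref{eq:Z} gives $\E_0(S_{k,z}-1)^2\le\varepsilon^2K\tau^2$. If $I_k^\theta=1$, then $L^\theta$ has not been stopped by time $k-1$. Therefore
\begin{equation}\label{eq:S}
\frac1M\sum_{i=1}^MI_k^{(z,i)}L_{k-1}^{(z,i)}\le S_{k-1,z},\qquad \E_0|S_{k-1,z}-1|\le\varepsilon\sqrt K\,\tau .
\end{equation}

\textbf{Step 4: The likelihood ratio rarely grows within $G$ gambles.}
Let $\sigma$ be the largest $k\le K$ with $I_k^\theta O_k=1$. It is a stopping time. Under $\Prob_\theta$, the mean of $y_k$ given everything drawn before it is $\varepsilon\xi_k^\theta$. Using $\log(1+v)\le v$,
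\[
\E_\theta\log L_\sigma^\theta\le\varepsilon^2\sum_{k=1}^K\E_\theta\big[I_k^\theta O_k(\xi_k^\theta)^2\big].
\]
The contexts are binary, so $(\xi_k^\theta)^2=(1-2\rho)\xi_k^\theta+\rho(1-\rho)J_{k,z}$ for $\theta=(z,i)$. The indicator $O_k$ does not depend on $\theta$. Thus \eqref{eq:change}, \eqref{eq:Z} and~\eqref{eq:S} give
\begin{align*}
\operatorname{avg}_\theta\E_\theta\big[I_k^\theta O_k(\xi_k^\theta)^2\big]
&\le\frac1D\sum_z\E_0\big[|Z_{k,z}|+\rho\,O_kJ_{k,z}S_{k-1,z}\big]\\
&\le\tau+\varepsilon\sqrt K\,\tau+\frac\rho D\sum_z\E_0[O_kJ_{k,z}].
\end{align*}
By the definition of $O_k$, we always have $\sum_k\sum_zO_kJ_{k,z}\le G+1$. With $w=\varepsilon^2K$, we obtain
\[
\operatorname{avg}_\theta\E_\theta\log L_\sigma^\theta\le(w+w^{3/2})\,\tau+\frac{24\rho w}{nD}+1 .
\]
The choice of $\varepsilon$ makes the middle term at most $(\log M)/50$. By~\eqref{eq:M},
\[
w\le H^2dA\log M\le M^{2/39}M^{1/20}\le M^{1/8},
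\]
so the first term is at most $2M^{-1/16}\le1$.

Next, $(\log v)_+\le\log v+1/v$ for $v>0$, and $\E_\theta[1/L_\sigma^\theta]=1$. Markov's inequality and $\log M\ge162$ now give
\begin{equation}\label{eq:cross}
\operatorname{avg}_\theta\Prob_\theta\big(L_\sigma^\theta>R\big)\le\frac{(\log M)/50+3}{(\log M)/2}\le\frac1{12}.
\end{equation}
Finally, suppose $I_k^\theta=0$ and $O_k=1$ for some $k\le K$. Then $\sigma<k$ and $O_{\sigma+1}=1$, so $I^\theta_{\sigma+1}=0$ and $L_\sigma^\theta>R$. Hence~\eqref{eq:cross} also bounds $\operatorname{avg}_\theta\Prob_\theta(I_k^\theta=0,\,O_k=1)$.

\textbf{Step 5: Summing over stages.}
Now let $\boldsymbol\theta$ be uniform. Write $I_{k,u}$ and $O_{k,u}$ for the indicators of stage $u$, evaluated at the true $\theta_u$. The variable $\xi_{k,u}$ is at most the sum of the $A-1$ entries in row $i_u$ of the context. Given $\boldsymbol\theta$ and $\cH_{k-1}$, this sum has mean $(A-1)\rho=1/(2n)$. Average \eqref{eq:before} and~\eqref{eq:cross} over the other stages to get
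\[
\E\,\xi_{k,u}\le\E[I_{k,u}\xi_{k,u}]+\frac{\Prob(I_{k,u}=0)}{2n}
\le\tau+\frac1{2n}\Big(\frac1{12}+\Prob(O_{k,u}=0)\Big).
\]
There are at most $K$ gambles in total, so at most $K/G=n/24$ stages have $O_{k,u}=0$. Also $n\tau\le M^{1/39-1/4}\le1/48$. Therefore, for each $k$,
\[
\sum_{u=1}^n\E\,\xi_{k,u}\le\frac1{48}+\frac1{24}+\frac1{48}=\frac1{12}.\qedhere
\]
\end{proof}

\subsection{From Advantage to Regret and Violation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta=H'\varepsilon\kappa/2$, so that $\Delta\le\gamma/2$. Let $v^\star=H'/2+\Delta$. By \eqref{eq:win} and~\eqref{eq:kappa}, $v^\star$ is the expected number of payoff steps that the reference policy spends in $\mathsf{win}$. Let $v_k$ be the same quantity for $\pi^k$, and let $q_k$ be the probability that $\pi^k$ enters $\mathsf{safe}$. For uniform $\boldsymbol\theta$, equation~\eqref{eq:win} and Lemma~\ref{lem:advantage} give
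\begin{equation}\label{eq:master}
\E\sum_{k=1}^K\Big(v^\star-v_k-\frac{H'q_k}2\Big)\ge\frac{H'\varepsilon}2\Big(\kappa-\frac1{12}\Big)K\ge\frac{H\varepsilon K}{48}\ge c'\min\{\gamma K,\underline B_K\}
\end{equation}
for an absolute constant $c'>0$. The last step uses $nD/\rho=2n^2D(A-1)\ge H^2dA/(1024\,\ell^2)$ and $\log M\ge\frac{39}{40}\log N$. Take $c=c'/8$. It suffices to prove each bound on average over $\boldsymbol\theta$.

\textbf{Part (a).}
In the payoff steps, let the reward be $1$ in $\mathsf{win}$ and $0$ elsewhere. Let the utility and its threshold be zero. Then $b_0\ge v^\star$, so $\Reg(K)\ge\sum_k(v^\star-v_k)$. Apply~\eqref{eq:master} with $\gamma=H/8$.

\textbf{Part (b).}
Let the reward be zero. In the payoff steps, let the utility be $1$ in $\mathsf{win}$ and $0$ elsewhere. Set $b_1=v^\star$. The reference policy is feasible, and $\Vio(K)\ge\sum_k(v^\star-v_k)$. Apply~\eqref{eq:master} with $\gamma=H/8$.

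\textbf{Part (c).}
Set $b_1=v^\star$. In the payoff steps, let the reward be $0$ in $\mathsf{safe}$ and $1$ elsewhere. Let the utility be $1$ in $\mathsf{win}$, $(v^\star+\gamma)/H'$ in $\mathsf{safe}$, and $0$ elsewhere. These values lie in $[0,1]$, because $\Delta+\gamma\le3\gamma/2\le3H/16\le H'/2$.

The policy that enters $\mathsf{safe}$ satisfies Assumption~\ref{ass:slater} with margin $\gamma$. The reference policy is feasible and has the largest possible reward $H'$, so $\Reg(K)=H'\sum_kq_k$. The utility of $\pi^k$ is $v_k+q_k(v^\star+\gamma)$. Hence
\[
\sum_{k=1}^K\Big(v^\star-v_k-\frac{H'q_k}2\Big)
=\sum_{k=1}^K\big(b_1-V_1^{\pi^k}\big)+(\Delta+\gamma)\sum_{k=1}^Kq_k
\le\Vio(K)+\frac{3\gamma}H\,\Reg(K).
\]
Taking expectations and applying~\eqref{eq:master} completes the proof.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Coverability; cf.~\cite{chenjiang,xie}]\label{lem:cover}
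In a rank-$d$ CMDP, fix a step $h$ and finitely many policies. There is a measure $\omega$ on $\cS\times\cA$ of mass at most $dA$ such that the law of $(s_h,a_h)$ under each of these policies is at most $\omega$.
\end{lemma}

\begin{proof}
For $h=1$, the law of $s_h$ is the same for all policies. For $h\ge2$, it equals $\langle\E_\pi\phi^\star_{h-1}(s_{h-1},a_{h-1}),\mu_{h-1}^\star\rangle$. In both cases these laws span a space of dimension $r\le d$. Choose $r$ of them, $\chi_1,\dots,\chi_r$, whose determinant in a fixed basis has the largest absolute value; this is a barycentric spanner~\cite{spanner}. By Cramer's rule, each of the laws is a combination of $\chi_1,\dots,\chi_r$ with coefficients in $[-1,1]$. It is therefore at most $\chi_1+\dots+\chi_r$. Let $\omega$ be the product of this sum with counting measure on $\cA$.
\end{proof}

\begin{lemma}[Potential bound; cf.~\cite{xie}]\label{lem:potential}
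Let $\omega$ be a measure of mass at most $C$. For $k\in[K]$, let $q_k$ and $\psi_k$ be measurable functions with values in $[0,1]$ and $[0,H]$, respectively. If $\sum_{i<k}\int q_i\psi_k^2\,d\omega\le\beta$ for all $k$, then
\[
\sum_{k=1}^K\int q_k\psi_k\,d\omega\le2CH+\sqrt{2C\beta K\log K}.
\]
\end{lemma}

\begin{proof}
Let $\bar q_k=\sum_{i<k}q_i$. Pointwise, $\sum_kq_k\one\{\bar q_k<1\}\le2$. So the regions $\{\bar q_k<1\}$ contribute at most $2CH$ in total. Where $\bar q_k\ge1$, we have $q_k^2/\bar q_k\le q_k/\bar q_k\le2\log(\bar q_{k+1}/\bar q_k)$. Telescoping gives $\sum_k\one\{\bar q_k\ge1\}\,q_k^2/\bar q_k\le2\log K$ pointwise. By the Cauchy--Schwarz inequality,
\[
\sum_k\int_{\{\bar q_k\ge1\}}q_k\psi_k\,d\omega
\le\Big(\sum_k\int_{\{\bar q_k\ge1\}}\frac{q_k^2}{\bar q_k}\,d\omega\Big)^{1/2}\Big(\sum_k\int\bar q_k\psi_k^2\,d\omega\Big)^{1/2}
\le\sqrt{2C\log K}\,\sqrt{K\beta}.\qedhere
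\]
\end{proof}

\end{document}
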